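# An Analysis of the Worst-Case Cost of Shrinking in Hit-and-Run on Unions of Convex Bodies

Claude

*Autonomous unpublished manuscript*

Hit-and-run on an enclosing box draws points on a random line until one falls in the region. Shrinking the line after each rejection makes an iteration cheaper, but on a nonconvex region it can increase the number of iterations required. We determine how large the net loss can be for finite unions of convex bodies in a fixed dimension $d\ge2$, with uniformly distributed directions. Cost is the mixing time multiplied by the stationary number of sampling points per iteration, and factors polylogarithmic in the geometric parameters are disregarded. If the box is a cube and the plain algorithm costs $T$, then the shrinking algorithm costs at most $T$ for $d\le4$, and at most $T^{d(d-2)/(3d-4)}$ for $d\ge5$. When mixing is measured from a warm start, with a smaller fixed tolerance for the plain algorithm, the exponent is $1$ for $d\le4$, $4/3$ for $d=5$, and $2d/(d+2)$ for $d\ge6$. For boxes of arbitrary shape, the two exponents are $\max\{2,(d-1)/2\}$ and $2$. Every exponent is attained by unions of disjoint convex bodies.

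Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *Probabilistic algorithms (including Monte Carlo)*

General Terms: Algorithms, Performance, Theory

Additional Key Words and Phrases: Hit-and-run, shrinking procedure, nonconvex sampling, Hausdorff content

## 1. INTRODUCTION

Hit-and-run [Smith 1984] samples a bounded open set by repeatedly moving to a uniform point of the set on a random line through the current point. When only a membership test is available, this point can be found by rejection from the chord of an enclosing box. Kiatsupaibul et al. [2011] bounded the cost of these rejections for finite unions of convex bodies. They also proposed an accelerated algorithm, based on a procedure of Neal [2003], that cuts the chord at every rejected point.

On a convex body the two algorithms generate the same Markov chain, whose rapid mixing is well established [Lovász and Vempala 2006; Kook and Vempala 2026]. On a nonconvex region a cut may discard part of the region, so the accelerated chain moves more locally. Kiatsupaibul et al. found that it nevertheless used fewer sampling points in their experiments, and they left the general comparison undecided. Basset et al. [2021], who apply both algorithms, also describe the nonconvex comparison as unknown. We ask how much the acceleration can lose once all rejected points are counted, and how the answer depends on the dimension.

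The closest results concern slice sampling. Łatuszyński and Rudolf [2014] and Power et al. [2024] compare ideal and inexact slice samplers per iteration, and treat shrinking for a class of one-dimensional bimodal targets. Campbell [2026] computes the expected cost of shrinking when the slice is a single interval. Nonconvex sampling guarantees under smoothness or isoperimetric assumptions are given by Abbasi-Yadkori et al. [2017] and, for a different algorithm, by Vempala and Wibisono [2026]. These works do not weigh the slower mixing of the accelerated chain against the rejections that it saves.

This article answers the question for finite unions of convex bodies in every fixed dimension $d\ge2$, for uniform directions and up to logarithmic factors. When the box is a cube, shrinking never loses more than such factors in dimensions two, three and four. From dimension five on it can lose a power, and we find the exact exponent for both worst-start and warm-start mixing times. We do the same for boxes of arbitrary shape, where a power can already be lost in the plane.

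The reason for the threshold is geometric. If rejection in a cube is cheap, then few lines meet the region. The region then has a small covering, and a small covering forces even the plain algorithm to travel slowly. Up to dimension four, the slow travel cancels the whole advantage of cheap rejection.

## 2. HIT-AND-RUN WITH AND WITHOUT SHRINKING

Fix $d\ge2$. Write $\lambda_d$ for volume and $\lambda$ for length. Let $B\subset\Re^d$ be an open hyperrectangle, or box, with edges parallel to the axes, diameter $R$ and shortest side $b$. Throughout,
$$S=S_1\cup\dots\cup S_m\subset B,$$
where each $S_i$ is open and convex and contains an open ball of radius $r$. The number $m$ is unrestricted, and $S$ need not be connected. Let $D$ be the diameter of $S$, let $V=\lambda_d(S)$, and let $\mu$ be the uniform distribution on $S$. Put
$$K=\frac1V\sum_{i=1}^m\lambda_d(S_i),\qquad L=\log\frac{eKR}{r}.$$

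**Algorithm 2.1** (Hit-and-Run on a Box, HRB).

*Step 0.* Take $X_0\in S$ and put $n=0$.

*Step 1.* Draw a line $\xi$ through $X_n$ with uniformly distributed direction, and put $I=B\cap\xi$.

*Step 2.* Draw a sampling point $Y$ uniformly from $I$.

*Step 3.* If $Y\notin S$, return to Step 2.

*Step 4.* Put $X_{n+1}=Y$, increase $n$ by one, and return to Step 1.

**Algorithm 2.2** (Accelerated Hit-and-Run on a Box, AHRB). Replace Step 3 by the following.

*Step 3′.* If $Y\notin S$, cut $I$ at $Y$, keep the part containing $X_n$, and return to Step 2.

Both chains are reversible with respect to $\mu$ [Kiatsupaibul et al. 2011]. Unprimed quantities will refer to HRB and primed quantities to AHRB.

Let $EC$ be the expected number of sampling points in an iteration started from $\mu$. Let $N_\epsilon$ be the least $n\ge1$ such that the law of $X_n$ is within $\epsilon$ of $\mu$ in total variation, for every initial distribution. Define $W_\epsilon$ in the same way using only *warm* initial distributions, meaning those bounded above by $2\mu$. Our measures of complexity are
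$$ET_\epsilon=N_\epsilon\,EC,\qquad EW_\epsilon=W_\epsilon\,EC.$$
The first is the stationary measure of Kiatsupaibul et al. It is the expected cost of a batch of $N_\epsilon$ iterations in a stationary run, and it does not measure the cost of burn-in from a fixed point. The second ignores slow escape from sets of very small probability. From a warm start, $W_\epsilon$ iterations use at most $2EW_\epsilon$ sampling points on average.

Fix $0<\epsilon\le1/4$ and set $\eta=\epsilon^2/(32d)$. We write $x\lesssim y$ for $x\le Cy$, and $x\lesssim^*y$ for $x\le CL^Cy$, where $C$ depends only on $d$ and $\epsilon$. We write $x\asymp y$ when $x\lesssim y\lesssim x$.

Let $\Lambda$ be the measure on lines given by a uniformly distributed direction and Lebesgue measure on the perpendicular hyperplane. Fubini's theorem and polar coordinates give, for $F\ge0$,
$$\int\iint_{\xi\times\xi}F\,d\lambda\,d\lambda\,d\Lambda(\xi)=c_d\iint\frac{F(x,y)}{|x-y|^{d-1}}\,dx\,dy,\tag{1}$$
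where $2/c_d$ is the area of the unit sphere. For a line meeting $S$, let $\ell=\lambda(S\cap\xi)$, and let $\sigma$ be the length of the convex hull of $S\cap\xi$. The line of a stationary iteration has law $\ell\,d\Lambda/V$, and on it HRB draws $\lambda(B\cap\xi)/\ell$ points on average. Hence
$$EC=\frac1V\int_{\xi\cap S\ne\emptyset}\lambda(B\cap\xi)\,d\Lambda(\xi).\tag{2}$$
In this notation, Lemma 3.2 of Kiatsupaibul et al. [2011] states that
$$\Lambda\{\xi:\xi\cap S_i\ne\emptyset\}\le\frac{d}{2r}\lambda_d(S_i).\tag{3}$$

For either chain, the Dirichlet form is $\mathcal E(f)=\frac12\mathbb E(f(X_1)-f(X_0))^2$ with $X_0\sim\mu$. The spectral gap $\gamma$ is the infimum of $\mathcal E(f)/\operatorname{Var}_\mu f$. For HRB,
$$\mathcal E(f)=\frac1V\int\min_{c\in\Re}\int_{S\cap\xi}(f-c)^2\,d\lambda\,d\Lambda(\xi).\tag{4}$$

## 3. ANALYSIS OF THE COMPLEXITY

Our goal is to prove $ET'_\epsilon\lesssim^*(ET_\epsilon)^\alpha$ and $EW'_\epsilon\lesssim^*(EW_\eta)^\beta$, with the exponents in Table I. We first bound the two transition kernels. We then turn a bound on $EC$ into a covering of $S$, and use the covering to construct a function that changes slowly under HRB.

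**Table I.** The exponents $\alpha$ and $\beta$

| Box | Dimension | $\alpha$ (worst start) | $\beta$ (warm start) |
|---|---|---|---|
| Cube | $2\le d\le4$ | $1$ | $1$ |
| Cube | $d=5$ | $15/11$ | $4/3$ |
| Cube | $d\ge6$ | $d(d-2)/(3d-4)$ | $2d/(d+2)$ |
| Arbitrary | $d\ge2$ | $\max\{2,(d-1)/2\}$ | $2$ |

### 3.1 Bounds on the Two Kernels

The transition density of HRB is $p(x,y)=c_d/(\ell|x-y|^{d-1})$, where $\ell$ refers to the line through $x$ and $y$.

**Lemma 3.1.** *Both transition operators are positive semidefinite on $L^2(\mu)$. Moreover, $EC'\le3+2\log(KdR/(2r))$, and for distinct $x,y\in S$,*
$$\frac{c_d}{\sigma|x-y|^{d-1}}\le p'(x,y)\le\frac{c_d}{|x-y|^d}.\tag{5}$$

Positivity is known for hit-and-run [Rudolf and Ullrich 2013] and for shrinking on ellipses [Hasenpflug et al. 2023]. The logarithmic cost is known for a single interval [Campbell 2026]. We include a proof of the form needed here.

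*Proof.* Fix a line $\xi$ and a starting point $x\in S\cap\xi$. Let $I_0,I_1,\dots$ be the intervals used by AHRB until acceptance. Each contains the component of $S\cap\xi$ containing $x$, so acceptance occurs almost surely. The expected density of sampling points is
$$q(x,y)=\mathbb E\sum_i\frac{\mathbf 1\{y\in I_i\}}{\lambda(I_i)},$$
and $p'(x,y)=c_d\,q(x,y)|x-y|^{1-d}$ for $y\in S$.

A history of $i$ rejections, including the side retained at each, determines $I_0,\dots,I_i$. Its density is $\mathbf 1\{x\in I_i\}\prod_{j<i}\lambda(I_j)^{-1}$. Thus $q$ is a nonnegative mixture of kernels $\mathbf 1_I(x)\mathbf 1_I(y)$, and is positive semidefinite. So is the constant kernel $1/\ell$ of HRB. Averaging over lines proves positivity.

The quantity $|x-y|\,q(x,y)$ is the expected number of stages at which $y\in I_i$ and the sampling point falls between $x$ and $y$. After such a stage, either the iteration ends or $y$ is discarded. Hence $q(x,y)\le1/|x-y|$. Also, there is exactly one stage at which $I_i$ contains the convex hull of $S\cap\xi$ and the sampling point falls in that hull. Hence $\sigma q(x,y)\ge1$ for $y\in S\cap\xi$. This proves (5).

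Let $t_-$ and $t_+$ be the distances from $x$ to the ends of its component, and put $t=t_-+t_+$. Integrating $q(x,y)\le1/|x-y|$ bounds the expected number of rejections by $\log(R/t_-)+\log(R/t_+)$. In a stationary iteration, $x$ is uniform on its component, given the line and the component. Therefore
$$EC'\le3+2\,\mathbb E\log(R/t)\le3+2\log\big(R\,\mathbb E[1/t]\big).$$
If $x\in S_i$, then $t\ge\lambda(S_i\cap\xi)$. Summing over $i$ and using (3) gives $\mathbb E[1/t]\le Kd/(2r)$. □

In particular $p'\ge c_d/D^d$. Doeblin's argument, used for hit-and-run by Smith [1984], gives
$$W'_\epsilon\le N'_\epsilon\lesssim D^d/V.\tag{6}$$
We also need some standard relations between Dirichlet forms and mixing times.

**Lemma 3.2.** *The following statements hold for either chain.*

(a) $N_\epsilon\ge1/(2\gamma)$.

(b) $\operatorname{Var}_\mu f\le\eta+W_\eta\,\mathcal E(f)$ *for every $f:S\to[0,1]$.*

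(c) *If $\operatorname{Var}_\mu f\le\epsilon^2/2+T\mathcal E(f)$ for every $f:S\to[0,1]$, then $W_\epsilon\le\lceil T/\epsilon^2\rceil$.*

(d) *If $0<\mu(A)\le1/2$, then $N_\epsilon\ge\mu(A)/(4\mathcal E(\mathbf 1_A))$. If $\mu(A)=1/2$, the same bound holds for $W_\epsilon$.*

*Proof.* Let $P$ be the transition operator. Its spectrum lies in $[0,1]$, so $\langle f,P^nf\rangle\ge\|f\|_2^2-n\mathcal E(f)$.

For (a), take $n=N_\epsilon$. The operator $P^n-\mu$ has norm at most $2\epsilon$ on $L^\infty$, and hence on $L^2$ by self-adjointness and interpolation. Thus $1-n\gamma\le(1-\gamma)^n\le1/2$.

For (b), let $u=f-\mu(f)$ and start from the warm density $1+u$. At time $n=W_\eta$ we have $\langle u,P^nu\rangle=\mathbb Ef(X_n)-\mu(f)\le\eta$.

For (c), write a warm density as $2f$. The total variation distance at time $n$ is at most $(\operatorname{Var}_\mu P^nf)^{1/2}$. Apply the hypothesis to $P^nf$, using $\mathcal E(P^nf)\le\max_{0\le z\le1}z^{2n}(1-z)\le1/(2n)$.

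For (d), start uniformly on $A$. Then $\mathbb P(X_n\in A)\ge1-n\mathcal E(\mathbf 1_A)/\mu(A)$, and this probability is at most $3/4$ at the mixing time. □

### 3.2 A Covering Bound in Terms of $EC$

The next proposition adapts the potential-theoretic method for projections of Kaufman [1968] and Mattila [1990] to the integral (2).

**Proposition 3.3.** *The region $S$ can be covered by finitely many axis-parallel cubes $Q_j$, with sides $s_j$, such that*
$$H:=\sum_js_j^{d-1}\lesssim L\,\frac{V\cdot EC}{b}.\tag{7}$$

*Proof.* Let $\delta=r^2/(KR)$, so that $\delta\le r\le b/2$. Enclose $B$ in a cube of side $2^n\delta$ and subdivide dyadically down to side $\delta$. Among the coverings of $S$ by these dyadic cubes, choose one minimizing $H$.

The max-flow min-cut theorem on the dyadic tree gives masses on the $\delta$-cubes meeting $S$, with total $H$, such that every dyadic cube of side $s$ carries mass at most $s^{d-1}$. This is the finite form of Frostman's lemma [Mattila 1995].

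Spread the mass of each such $\delta$-cube $Q$ uniformly over the points of $B$ within distance $\delta$ of a chosen point of $S\cap Q$. This set has volume $\asymp\delta^d$. The resulting density $\psi$ satisfies $\psi\lesssim1/\delta$, and a ball of radius $t\ge\delta$ has mass $\lesssim t^{d-1}$. Summing over dyadic annuli gives
$$\int\frac{\psi(y)}{|x-y|^{d-1}}\,dy\lesssim1+\log(R/\delta)\lesssim L\qquad(x\in B).$$
With $\Psi(\xi)=\int_\xi\psi\,d\lambda$, formula (1) now gives $\int\Psi^2\,d\Lambda\lesssim LH$.

Let $\mathcal L$ be the set of lines that meet the $\delta$-neighborhood of $S$ and satisfy $\lambda(B\cap\xi)\ge b/2$. From any point of $B$, the directions that move toward the farther face in every coordinate give chords of length at least $b/2$. These directions have probability $2^{-d}$. By the Cauchy–Schwarz inequality,
$$2^{-d}H\le\int_{\mathcal L}\Psi\,d\Lambda\lesssim\big(\Lambda(\mathcal L)\,LH\big)^{1/2},$$
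so $H\lesssim L\Lambda(\mathcal L)$.

By (2), the lines of $\mathcal L$ that meet $S$ have measure at most $2V\cdot EC/b$. For the remaining lines, note that the $\delta$-neighborhood of $S_i$ lies in the dilate of $S_i$ by $1+\delta/r$ about the center of its ball. By (3), these lines have measure at most
$$\big((1+\delta/r)^{d-1}-1\big)\frac{dKV}{2r}\lesssim\frac VR\le\frac{V\cdot EC}{b}.\qquad\square$$

We fix this covering for the rest of the section. It satisfies
$$r^d\lesssim V\le\sum_js_j^d\le H^{d/(d-1)}.\tag{8}$$

### 3.3 Construction of a Slowly Changing Function

Put $a=1$ for $d\le4$ and $a=2/(d-2)$ for $d\ge5$. Also put $a_*=\min\{1/2,\,2/(d-1)\}$.

**Proposition 3.4.** *Let $I$ be a closed interval of length $\Delta\in(0,R]$ on a coordinate axis, which we label as the first, and let $h=H/\Delta^{d-1}$. There is a function $\varphi:S\to[0,1]$, equal to $0$ for $x_1\le\min I$ and to $1$ for $x_1\ge\max I$, such that under HRB the function*
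$$\Gamma(x)=\mathbb E\big[(\varphi(X_1)-\varphi(x))^2\mid X_0=x\big]$$
*satisfies*
$$\sup\Gamma\lesssim^*h^a,\qquad\sup\Gamma\lesssim^*(hb/\Delta)^{a_*}.\tag{9}$$
*If $d=5$, then also*
$$\mathcal E(\varphi)\lesssim^*h^2\Delta^5/V.\tag{10}$$

*Proof.* Rescale so that $\Delta=1$. By (8) and $b\ge2r$, both $h$ and $b$ are at least $e^{-CL}$.

Let $u$ be the sum over $j$ of $s_j^{d-2}$ times the indicator of the projection of $Q_j$ onto the first axis. Then $\int u=h$. Define
$$G=\Big\{t\in I:\int_{t-\rho}^{t+\rho}u\le12h\rho\ \text{ for all }\rho>0\Big\}.$$
The Hardy–Littlewood maximal inequality gives $\lambda(G)\ge1/2$. Set
$$\varphi(x)=\frac{\lambda(G\cap(-\infty,x_1])}{\lambda(G)}.$$

Let $t\in G$ and $\rho>0$. If $Q_j$ meets the slab $\{y:|y_1-t|\le2\rho\}$, then its projection overlaps $[t-3\rho,t+3\rho]$ in length at least $\min(s_j,\rho)$. Summing over the cubes that meet the slab,
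$$\sum s_j^{d-2}\min(s_j,\rho)\le36h\rho.\tag{11}$$

We classify jumps by the scales $\rho=1,1/2,1/4,\dots$. A jump has scale $\rho<1$ if its length is in $(\rho/2,\rho]$, and scale $1$ if its length exceeds $1/2$. Put $S(1)=S$, and for $\rho<1$ put $S(\rho)=\{x\in S:\operatorname{dist}(x_1,G)\le\rho\}$. A jump of scale $\rho$ changes $\varphi$ by at most $2\rho$, and leaves it unchanged unless the jump starts in $S(\rho)$.

A random line through $x$ meets $Q_j$ at distance greater than $\rho/2$ from $x$ with probability $\lesssim(\min(s_j,\rho)/\rho)^{d-1}$. For $\rho<1$, all jumps of scale $\rho$ from a given $x\in S(\rho)$ land in one slab of the above form. By (11), their total probability is $\lesssim h\rho^{2-d}$. For $\rho=1$, the same bound follows by summing over all cubes.

A jump of scale $\rho$ also requires the component of the direction along the shortest side of $B$ to be at most $2b/\rho$ in absolute value. This has probability $\lesssim b/\rho$. Consequently,
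$$\Gamma(x)\lesssim\sum_\rho\rho^2\min\{1,\ h\rho^{2-d},\ b/\rho\}\,\mathbf 1\{x\in S(\rho)\}.\tag{12}$$

The minimum is at most $(h\rho^{2-d})^a$, and $a(d-2)\le2$. Each term is therefore at most $\min(\rho^2,h^a)$, and the sum is $\lesssim Lh^a$. Since $a_*\le1/2$, the minimum is also at most $(hb\rho^{1-d})^{a_*}$. As $a_*(d-1)\le2$, the sum is likewise $\lesssim L(hb)^{a_*}$. This proves (9).

Now let $d=5$. Each cube in (11) has $s_j\lesssim\max(\rho,h^{1/3})$. The volume of $S$ in the slab is therefore at most
$$\sum s_j^4\min(s_j,4\rho)\lesssim h\rho\max(\rho,h^{1/3}).$$
For $\rho<1$, the set $S(\rho)$ is covered by $O(1/\rho)$ such slabs. Hence $\lambda_5(S(\rho))\lesssim h\max(\rho,h^{1/3})$, and by (8) this holds for $\rho=1$ as well. Integrating (12),
$$V\mathcal E(\varphi)\lesssim\sum_{\rho<h^{1/3}}\rho^2h^{4/3}+\sum_{h^{1/3}\le\rho\le1}h^2\lesssim Lh^2.\qquad\square$$

The critical dimension appears in (12), where long jumps contribute $h\rho^{4-d}$.

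### 3.4 Bounds on the Mixing Times

**Proposition 3.5.** *With $\alpha$ as in Table I, $D^d/V\lesssim^*(ET_\epsilon)^\alpha$.*

*Proof.* Choose a coordinate in which $S$ has width at least $D/\sqrt d$. Apply Proposition 3.4 to the middle third of the convex hull of that projection. Then $\Delta\asymp D$.

Take $x\in S$ whose coordinate is within $\Delta/2$ of the lower end of the projection, and take $S_i$ containing $x$. Contracting $S_i$ toward $x$ by the factor $\Delta/(2D)$ shows that $\{\varphi=0\}$ contains a ball of radius $\gtrsim r$. The same holds for $\{\varphi=1\}$. Both sets therefore have probability at least $2^{-n}$, for some positive integer $n\lesssim L$.

We use the level-set argument that relates spectral gaps to concentration [Gromov and Milman 1983]. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $\mu(\varphi>1/2)\le1/2$. Put $t_i=1/2+i/(2n)$. There is an index $0\le i<n$ with
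$$\mu(\varphi\ge t_{i+1})\ge\tfrac12\,\mu(\varphi>t_i),$$
since otherwise $\mu(\varphi=1)<2^{-n}$. Let $z=\mu(\varphi>t_i)$ and $f=\min\{1,2n(\varphi-t_i)_+\}$. Then
$$\operatorname{Var}_\mu f\ge\mu(f=0)\,\mu(f=1)\ge z/4.$$
A transition that changes $f$ has an endpoint in $\{\varphi>t_i\}$, so reversibility gives $\mathcal E(f)\le4n^2z\sup\Gamma$. Hence $\gamma\le16n^2\sup\Gamma$. By Lemma 3.2(a), $N_\epsilon\gtrsim^*1/\sup\Gamma$.

Put $Z=\Delta^d/V\asymp D^d/V$. By (7), $EC\gtrsim^*Zhb/\Delta$. For an arbitrary box, the second bound in (9) gives
$$Z\lesssim^*EC\cdot N_\epsilon^{1/a_*}\le(ET_\epsilon)^{1/a_*},$$
and $1/a_*=\alpha$. For a cube we have $b\gtrsim\Delta$, while (8) gives $h\ge Z^{-(d-1)/d}$. The first bound in (9) then yields
$$ET_\epsilon\gtrsim^*Zh^{1-a}\ge Z^{1-(1-a)(d-1)/d}=Z^{1/\alpha}.\qquad\square$$

Direct acceptance/rejection from a cube of side $D$ containing $S$ takes $D^d/V$ trials on average. Thus, for $d\le4$, the complexity $ET_\epsilon$ of HRB on a cube never improves on that method by more than a power of $L$.

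We turn to warm starts. The next lemma is a weak Poincaré comparison of the kind developed by Power et al. [2024]. Define
$$J=\frac1V\int_{\xi\cap S\ne\emptyset}\sigma\,d\Lambda.$$
Since $\ell\le\sigma\le\lambda(B\cap\xi)$, we have $1\le J\le EC$.

**Lemma 3.6.** $W'_\epsilon\le\lceil JW_\eta^2/(4\epsilon^4)\rceil$.

*Proof.* Let $f:S\to[0,1]$, and let $v(\xi)\le1/4$ be its variance under the uniform distribution on $S\cap\xi$. Taking expectations over the line of a stationary iteration, (4) and (5) give
$$\mathcal E(f)=\mathbb E[v],\qquad\mathcal E'(f)\ge\mathbb E[v\ell/\sigma],\qquad J=\mathbb E[\sigma/\ell].$$
By the Cauchy–Schwarz inequality, $\mathcal E(f)^2\le J\mathcal E'(f)/4$. Lemma 3.2(b) now gives
$$\operatorname{Var}_\mu f\le\eta+\tfrac12W_\eta\sqrt{J\mathcal E'(f)}\le\frac{\epsilon^2}2+\frac{JW_\eta^2}{4\epsilon^2}\,\mathcal E'(f).$$
Apply Lemma 3.2(c) to AHRB. □

**Proposition 3.7.** *With $\beta$ as in Table I, $W'_\epsilon\lesssim^*(EW_\eta)^\beta$.*

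*Proof.* For an arbitrary box, Lemma 3.6 gives $W'_\epsilon\lesssim EC\cdot W_\eta^2\le(EW_\eta)^2$. Assume from now on that $B$ is a cube.

*Case $d\ge6$.* Put $s=H^{1/(d-1)}$, so that every $s_j\le s$. The lines meeting $S$ have measure $\lesssim H$. If $\sigma>t\ge4\sqrt d\,s$, then the line meets two covering cubes at distance at least $t/2$ from each other.

Consider two such cubes, with $s_i\le s_j$. The directions of lines meeting both have probability $\lesssim(s_j/t)^{d-1}$. For each direction, the possible offsets have measure $\lesssim s_i^{d-1}$. Summing over pairs gives $\Lambda(\sigma>t)\lesssim H^2t^{1-d}$. Integrating in $t$,
$$VJ\lesssim Hs+H^2s^{2-d}=2H^{d/(d-1)}.$$
By (7) and then (6),
$$J^{d-1}\lesssim^*\frac{V\,(EC)^d}{R^d}\lesssim\frac{(EC)^d}{W'_\epsilon}.$$
Lemma 3.6 and $J\ge1$ give $(W'_\epsilon)^{d/2}\lesssim J^{d-1}W_\eta^d$. Combining the last two bounds, we obtain $(W'_\epsilon)^{1+d/2}\lesssim^*(EW_\eta)^d$, as required.

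*Case $d\le5$.* On each coordinate axis, choose an interval leaving $\mu$-probability exactly $4\eta$ on each side. Let $A$ be the part of $S$ in the product of these intervals, so that $\mu(A)\ge1-\epsilon^2/4$. Let $\Delta$ be the greatest of their lengths, and put $Z=R\Delta^{d-1}/V$. Since $\lambda_d(A)\le\Delta^d$, we have $Z\gtrsim1$.

For $x,y\in A$, (5) gives $p'(x,y)\gtrsim1/(ZV)$. Hence, for $f:S\to[0,1]$,
$$\operatorname{Var}_\mu f\le\frac{\epsilon^2}4+\frac12\iint_{A\times A}(f(x)-f(y))^2\,d\mu\,d\mu\le\frac{\epsilon^2}4+CZ\,\mathcal E'(f).$$
Lemma 3.2(c) gives $W'_\epsilon\lesssim Z$.

Apply Proposition 3.4 to the longest interval. The function $\varphi$ takes each of the values $0$ and $1$ with probability at least $4\eta$, so $\operatorname{Var}_\mu\varphi\ge2\eta$. Lemma 3.2(b) and (7) give
$$W_\eta\ge\eta/\mathcal E(\varphi),\qquad EC\gtrsim^*Zh.$$
For $d\le4$, (9) yields $EW_\eta\gtrsim^*Z$. For $d=5$, (9) yields $EW_\eta\gtrsim^*Zh^{1/3}$. In addition, (10) gives $\mathcal E(\varphi)\lesssim^*h^2Z$, and so $EW_\eta\gtrsim^*1/h$. Thus $(EW_\eta)^4\gtrsim^*Z^3$. □

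### 3.5 The Bound on the Complexity

**Theorem 3.8.** *Let $d\ge2$, $0<\epsilon\le1/4$ and $\eta=\epsilon^2/(32d)$. Let $S$ be a finite union of open convex bodies, each containing a ball of radius $r$, in a box of diameter $R$. With uniformly distributed directions,*
$$ET'_\epsilon\le CL^C\,(ET_\epsilon)^\alpha,\qquad EW'_\epsilon\le CL^C\,(EW_\eta)^\beta,$$
*where $\alpha$ and $\beta$ are given in Table I, $L=\log(eKR/r)$, and $C$ depends only on $d$ and $\epsilon$.*

*Proof.* Lemma 3.1 gives $EC'\lesssim L$. The first bound follows from (6) and Proposition 3.5, and the second from Proposition 3.7. □

## 4. A STUDY OF THE EXTREMAL REGIONS

We now construct regions attaining every entry of Table I. All lower bounds for AHRB come from (5) and Lemma 3.2(d): if $0<\mu(A)\le1/2$, then
$$N'_\epsilon\gtrsim\lambda_d(A)\Big/\iint_{A\times(S\setminus A)}\frac{dx\,dy}{|x-y|^d}.\tag{13}$$
The same bound holds for $W'_\epsilon$ when $\mu(A)=1/2$.

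### 4.1 Stacks of Coins

A *coin* with parameters $(\rho,v)$, where $0<v\le\rho^d$, is an open circular cylinder about the first axis with radius $\rho$ and thickness $v/\rho^{d-1}$. Its volume is a constant multiple of $v$.

A *stack* is a union of $m\ge2$ coins $S_j$, with parameters $(\rho_j,v_j)$, placed in order along the axis. The gap between $S_j$ and $S_{j+1}$ is $\max(\rho_j,\rho_{j+1})$. We require $\rho_{j+1}/\rho_j$ and $v_{j+1}/v_j$ to lie in $[e^{-3d},e^{3d}]$. A stack has $K=1$, and we take $r$ to be half its least thickness.

HRB moves readily between neighboring coins however thin they are, whereas AHRB usually cuts a thin neighbor off before finding it.

**Lemma 4.1.** *For a stack,*
$$EC\lesssim R\,\frac{\sum_j\rho_j^{d-1}}{\sum_jv_j},\qquad N_\eta\lesssim^*\frac1\gamma\lesssim\tau:=\sum_{i\le j}\frac{v_j}{v_i}.$$
*Here $\tau\le(\sum_jv_j)(\sum_j1/v_j)$, and $\tau\le m^2$ if the $v_j$ are nonincreasing.*

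*Proof.* The lines meeting $S_j$ have measure $\lesssim\rho_j^{d-1}$, so the first bound follows from (2).

Let $f_j$ and $u_j$ be the mean and variance of $f$ on $S_j$. The inner minimum in (4) is superadditive over disjoint subsets of $S$. We may therefore bound it below using the pairs $S_j\cup S_{j+1}$, taking even and odd $j$ separately.

A line meeting both coins of a pair has a direction whose first component is $\gtrsim1$ in absolute value. Its length inside the pair is thus $\lesssim v_j/\rho_j^{d-1}$. The pair has diameter $\lesssim\rho_j$. Writing each minimum as a double integral and using (1),
$$V\mathcal E(f)\gtrsim\sum_{j<m}\frac1{v_j}\iint_{S_j\times S_{j+1}}(f(x)-f(y))^2\,dx\,dy\asymp\sum_{j<m}v_j\big[u_j+u_{j+1}+(f_{j+1}-f_j)^2\big].$$
On the other hand,
$$V\operatorname{Var}_\mu f\lesssim\sum_jv_j\big[u_j+(f_j-f_1)^2\big],\qquad(f_j-f_1)^2\le\Big(\sum_{i<j}\frac1{v_i}\Big)\sum_{i<m}v_i(f_{i+1}-f_i)^2.$$
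Hence $1/\gamma\lesssim\tau$.

To pass to an arbitrary start $x$, consider the disc of half radius in the midplane of a neighboring coin. The random line through $x$ meets this disc with probability $\gtrsim1$, and then $\ell\ge2r$. On such a line, the jump has length at least $r/2$ with probability at least $1/2$. At the resulting points, $p(x,y)\lesssim r^{-d}$.

It follows that after $O(1)$ iterations, the law of the chain is bounded by $C(R/r)^d\mu$, apart from a part of mass at most $\eta/2$. By positivity and contraction in $L^2(\mu)$, a further $O(L/\gamma)$ iterations reduce the total variation distance to $\eta$. □

The examples depend on a large integer $k$. A *ramp* joins two coins with parameters in $[k^{-3d},1]$ by interpolating $(\log\rho,\log v)$ linearly in $\lceil\log k\rceil$ steps. This preserves the condition $v\le\rho^d$ and satisfies the ratio conditions. We put
$$g=k^{-(d-2)/(d-1)}.$$
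In every example, $R\asymp1$, $K=1$ and $L\asymp\log k$.

### 4.2 Regions in a Cube

Here $B$ is a smallest axis-parallel cube containing $S$.

**Example A** ($d\ge2$). Take a stack of two coins with parameters $(1,1/k)$. Lemma 4.1 gives $ET_\eta\lesssim^*k$. Taking $A$ to be one coin in (13) gives $W'_\epsilon\gtrsim k$.

**Example B** ($d\ge5$). Take a ramp from $(g,g^d)$ to $(1/k,k^{-3d})$, followed by $k$ more coins with the latter parameters. Then $g^d\lesssim V\lesssim^*g^d$. Since $k^{2-d}=g^{d-1}$, we also have $\sum\rho_j^{d-1}\lesssim^*g^{d-1}$. The $v_j$ are nonincreasing, so
$$ET_\eta\lesssim^*k^2/g=k^{(3d-4)/(d-1)}.$$

Let $A$ consist of the last $\lfloor k/2\rfloor$ coins. It is at distance $\gtrsim1$ from the ramp, and at distance at least $1/k$ from the other coins outside $A$. For $x\in A$,
$$\int_{S\setminus A}|x-y|^{-d}\,dy\lesssim V+k^{1-2d}\lesssim V.\tag{14}$$
By (13), $N'_\epsilon\gtrsim1/V\gtrsim^*k^{d(d-2)/(d-1)}$.

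The next two examples have a bottleneck between halves of equal volume. Beginning at $x_1=g/2$, place a stack with radii
$$\rho_j=g\,j^{-1/(d-1)},\qquad j=1,\dots,k,$$
so that $\rho_k=1/k$. In Example D, a ramp is appended. Call the resulting set $A$, and let $S$ be the union of $A$ and its reflection in $\{x_1=0\}$. Then $S$ is a stack.

We have $\sum_{j\le k}\rho_j\asymp1$ and $\sum_{j\le k}\rho_j^{d-1}\lesssim^*g^{d-1}$. On coin $j$,
$$x_1\gtrsim j\rho_j=(j/k)^{(d-2)/(d-1)}.$$
Points in opposite halves satisfy $|x-y|\ge|x_1y_1|^{1/2}$. Hence (13) gives
$$W'_\epsilon\gtrsim V/\Phi^2,\qquad\text{where }\ \Phi=\int_Ax_1^{-d/2}\,dx.\tag{15}$$

**Example C** ($d=5$). Take $v_j=jk^{-6}$, which is at most $k^{-5}\le\rho_j^5$. Then $V\asymp k^{-4}$, $g^4=k^{-3}$ and $\sum1/v_j\lesssim^*k^6$. Lemma 4.1 gives $EC\lesssim^*k$ and $N_\eta\lesssim^*k^2$, so $ET_\eta\lesssim^*k^3$. Moreover,
$$\Phi\lesssim\sum_{j\le k}jk^{-6}(j/k)^{-15/8}\lesssim k^{-4}.$$
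By (15), $W'_\epsilon\gtrsim k^4$.

**Example D** ($d\ge6$). Take $v_j=jg^{3d/2}$, and append a ramp from $(1/k,v_k)$ to $(g,g^d)$. The condition $v_j\le\rho_j^d$ is equivalent to $j^{2(2d-1)}\le k^{d(d-2)}$. It holds because $2(2d-1)\le d(d-2)$ for $d\ge6$.

Since $\sum_{j\le k}\rho_j^d\lesssim g^d$, we have $g^d\lesssim V\lesssim^*g^d$. Summing over the whole stack, including the ramps,
$$\sum\rho_j^{d-1}\lesssim^*g^{d-1},\qquad\sum1/v_j\lesssim^*g^{-3d/2}.$$
Lemma 4.1 gives $EC\lesssim^*1/g$ and $N_\eta\lesssim^*g^{-d/2}$, so $ET_\eta\lesssim^*g^{-(d+2)/2}$. The ramp lies at distance $\gtrsim1$ from $\{x_1=0\}$, and therefore
$$\Phi\lesssim g^d\sum_{j\le k}j^{\,1-d(d-2)/(2(d-1))}+V\lesssim^*g^d.$$
The sum is bounded because $d(d-2)/(2(d-1))\ge12/5$. By (15), $W'_\epsilon\gtrsim^*g^{-d}$.

### 4.3 Regions in a Thin Box

**Example E** ($d\ge2$). Let $B=(0,1)\times(0,1/k)\times(0,1)^{d-2}$. Let $S$ consist of the two blocks of $B$ where $x_1<1/k$ and where $x_1>1-1/k$. Then $V=2k^{-2}$, and every hyperplane projection of $S$ has measure $\lesssim1/k$.

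Chords of $B$ in direction $\theta$ have length at most $\min\{R,1/(k|\theta_2|)\}$. The mean of this bound is $\lesssim(\log k)/k$, so (2) gives $EC\lesssim\log k$.

A line meeting both blocks has $\ell\lesssim1/k$, so $p(x,y)\gtrsim k$ for $x,y$ in different blocks. The transition law from any point thus dominates $c/k$ times the uniform law on the other block, for a constant $c>0$. This gives $\gamma\gtrsim1/k$. It also shows that after $O(k)$ iterations the law of the chain is bounded by $2\mu$, apart from a part of mass at most $\eta/2$. Hence $N_\eta\lesssim k$ and $ET_\eta\lesssim^*k$. Taking $A$ to be one block in (13) gives $W'_\epsilon\gtrsim k^2$.

**Example F** ($d\ge2$). Take $k$ coins with parameters $(1/k,k^{-d})$, then a ramp, and then $k$ coins with parameters $(1/k,k^{-3d})$. Let $B$ be the smallest axis-parallel box containing this stack. Then $\lambda_d(B)\asymp V\asymp k^{1-d}$, so (2) gives $EC\le\lambda_d(B)/V\lesssim1$. Lemma 4.1 gives $ET_\eta\lesssim^*k^2$. The last $\lfloor k/2\rfloor$ coins satisfy (14), so $N'_\epsilon\gtrsim k^{d-1}$.

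### 4.4 Sharpness of the Exponents

**Table II.** Bounds for the examples, with powers of $\log k$ omitted

| Example | Box | Upper bound on $ET_\eta$ | Lower bound for AHRB | Ratio of exponents |
|---|---|---|---|---|
| A | Cube | $k$ | $W'_\epsilon$: $k$ | $1$ |
| B ($d\ge5$) | Cube | $k^{(3d-4)/(d-1)}$ | $N'_\epsilon$: $k^{d(d-2)/(d-1)}$ | $d(d-2)/(3d-4)$ |
| C ($d=5$) | Cube | $k^3$ | $W'_\epsilon$: $k^4$ | $4/3$ |
| D ($d\ge6$) | Cube | $g^{-(d+2)/2}$ | $W'_\epsilon$: $g^{-d}$ | $2d/(d+2)$ |
| E | Thin | $k$ | $W'_\epsilon$: $k^2$ | $2$ |
| F | Thin | $k^2$ | $N'_\epsilon$: $k^{d-1}$ | $(d-1)/2$ |

**Theorem 4.2.** *For every $d\ge2$ and $0<\epsilon\le1/4$, Theorem 3.8 becomes false if any exponent in Table I is replaced by a smaller number. This remains so when $S$ is restricted to unions of disjoint convex bodies.*

*Proof.* Both $ET_\epsilon$ and $EW_\eta$ are at most $ET_\eta$. Also $ET'_\epsilon\ge N'_\epsilon\ge W'_\epsilon$ and $EW'_\epsilon\ge W'_\epsilon$. For each entry of Table I, a smaller exponent applied to the corresponding example in Table II would bound a positive power of $k$ by a power of $\log k$. Letting $k\to\infty$ gives a contradiction. □

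## 5. CONCLUSION

For finite unions of convex bodies in a fixed dimension, with uniform directions, we have determined the largest possible cost of shrinking up to logarithmic factors. When the box is a cube, a polynomial loss is impossible in dimensions two through four and possible in every higher dimension, even from a warm start. In a thin box, two convex bodies suffice for a quadratic loss in every dimension $d\ge2$.

The extremal regions are disconnected and have parts that are thin relative to their diameter, so they are consistent with the gains observed on overlapping balls and cubes. We have not determined the exponents for connected regions, or the smallest power of the logarithm needed in dimensions at most four.
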